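# Multi-Label Learning with Multiple Complementary Labels: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In *multi-label learning with multiple complementary labels* (ML-MCL), the learner sees only a random set of irrelevant labels for each instance. Gao, Zhu, Xu and Zhang state that a certain estimator is risk-consistent in this setting and that its minimizer has estimation error $\mathcal O(1/\sqrt n)$. We show that both statements are false, so neither has a proof at full strength. In a three-label example, minimizing their risk maximizes the true risk. We then give a short proof of a corrected theorem for the same data model. It uses an inverse-probability estimator and a guess of the number of relevant labels. The bound is the usual $\mathcal O(1/\sqrt n)$ term plus a term proportional to the mean error of the guess. A matching lower bound shows that no learner can remove the extra term.

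**Index Terms**—Complementary label learning, multi-label learning, risk consistency, estimation error bound, counterexample.

## 1 Introduction

In *multi-label learning* (MLL), an instance may have several relevant labels, and listing them all is costly. A cheaper annotation is a *complementary label* (CL), which names one label that does not apply. Gao et al. [1] study ML-MCL, where each instance carries a uniformly sampled set of CLs.

Their main result has two parts. Theorem 3 of [1] equates the supervised risk with a risk computed from CLs. Theorem 4 of [1] uses this identity to bound the supervised excess risk of the empirical minimizer.

Our aim was a simpler proof of that result. **We do not prove it as stated, because it is false.** We prove the following instead.

- Both parts fail for the mean absolute error loss, which [1] itself uses (Theorem 1).
- A different estimator satisfies a bound of the intended form, with one extra term that vanishes when the number of relevant labels is known. The same argument shows what does hold for the estimator of [1] (Theorem 4).
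- The extra term is unavoidable and its coefficient is optimal, so no change of estimator restores the original claim (Theorem 5).

Section 2 discusses earlier work. Section 3 gives the counterexample and the corrected theorem, Section 4 treats sharpness, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

We describe the closest results and the sources of our techniques.

### 2.1 Multi-Label Learning

Picking one relevant label uniformly at random divides each label indicator by the size of the label set. Wydmuch et al. [2] show that this normalization makes the pick-one-label reduction inconsistent in general. Our lower bound rests on the same effect for irrelevant labels, and is an instance of Le Cam's two-point method.

### 2.2 Complementary Label Learning in Multi-Class Classification

Ishida et al. [3], [4] derived unbiased risk estimators from a single CL. Feng et al. [5] treated uniformly sampled sets of CLs and proved a Rademacher bound stratified by set size, which is the pattern followed in [1]. When every instance has one relevant label, our estimator is exactly that of [5, Theorem 3] applied to the one-versus-all loss.

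### 2.3 Multi-Labeled Complementary Label Learning

The uniform model was introduced for one CL in [6] and extended to several in [1]. Zhu et al. [7] later studied a ranking loss. Wang et al. [8] assume instead that each irrelevant label is revealed with a constant, class-dependent probability. Their Theorem 1 writes the risk as the loss of calling every label relevant, plus a reweighted correction from the CLs.

Our estimator uses that same decomposition, with the inverse-probability weights of Horvitz and Thompson [9]. We claim no novelty for this device or for the Rademacher method [10]. We know of no earlier refutation or alternative proof of the theorems of [1].

## 3 Learning with Multiple Complementary Labels

After fixing the model, we state and refute the published claims and then give their replacement.

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An instance $\boldsymbol x$ has a nonempty set $Y\subsetneq\mathcal Y$ of relevant labels. The class $\mathcal F$ consists of classifiers $\boldsymbol f:\mathcal X\to I^K$, where $I\subseteq[0,1]$ is an interval.

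The losses $\ell_y,\bar\ell_y:I\to[0,\infty)$ are $\rho^+$- and $\rho^-$-Lipschitz, respectively, and we put $\rho=\rho^++\rho^-$. The supervised loss and risk are

$$\mathcal L(\boldsymbol u,Y)=\sum_{y\in Y}\ell_y(u_y)+\sum_{y\notin Y}\bar\ell_y(u_y),\qquad R(\boldsymbol f)=\mathbb E\,\mathcal L(\boldsymbol f(\boldsymbol x),Y).$$

The *mean absolute error* (MAE) has $\ell_y(t)=1-t$ and $\bar\ell_y(t)=t$ on $[0,1]$.

Let $\boldsymbol f^*$ minimize $R$ over $\mathcal F$, and let $\mathcal G_y=\{f_y:\boldsymbol f\in\mathcal F\}$. With independent uniform signs $\sigma_i$, the Rademacher complexity is

$$\mathfrak R_n(\mathcal G_y)=\mathbb E\sup_{g\in\mathcal G_y}\frac1n\sum_{i=1}^n\sigma_i g(\boldsymbol x_i).$$

As usual, minimizers are assumed to exist and suprema to be measurable. We identify a vector such as $\mathbf 0$ or $\mathbf 1$ with the constant classifier taking that value.

### 3.2 Data Generation Process

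A size $s\in\{1,\dots,K-1\}$ is drawn independently of $(\boldsymbol x,Y)$, with $p_j=\Pr(s=j)$. The set $\bar Y$ of CLs is then a uniform $s$-subset of $\mathcal Y\setminus Y$. This is Eq. (2) of [1].

That formula has total mass $\Pr(s\le K-|Y|)$. It therefore defines a probability distribution exactly when

$$|Y|\le K-J\ \text{ almost surely},\qquad J=\max\{j:p_j>0\}.\tag{1}$$

We assume (1), and all our examples satisfy it.

Of the $n$ independent training examples, let $n_j$ have size $j$. Empirical risks give each of these the weight $w_j/n_j$. Here $(w_j)$ is a probability vector that depends only on the sizes and vanishes where $n_j=0$. Both $w_j=p_j$ and $w_j=n_j/n$ appear in [1]. Terms of weight zero are omitted from all sums.

### 3.3 The Published Estimator

Define

$$a_j=\frac{2^{K-j-1}}{2^K-2},\qquad b_j=\frac{2^{K-j-1}-1}{2^K-2},\qquad c_j=a_j+b_j.$$

For $|\bar Y|=j$, the loss of [1] is

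$$\bar{\mathcal L}(\boldsymbol u,\bar Y)=\sum_{y\notin\bar Y}\big[a_j\ell_y(u_y)+b_j\bar\ell_y(u_y)\big]+c_j\sum_{y\in\bar Y}\bar\ell_y(u_y).\tag{2}$$

Let $\bar R(\boldsymbol f)=\mathbb E\,\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar Y)$, and let $\boldsymbol f_n$ minimize its empirical version over $\mathcal F$, with $w_j=p_j$. Let $M_j$ be the supremum of $\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar Y)$ over $\boldsymbol f\in\mathcal F$, $\boldsymbol x\in\mathcal X$ and $|\bar Y|=j$. Put $\mathcal C_j=a_j\rho^++(b_j+c_j)\rho^-$.

**Claim A** ([1, Theorem 3]). *$\bar R(\boldsymbol f)=R(\boldsymbol f)$ for every $\boldsymbol f$.*

**Claim B** ([1, Theorem 4]). *With probability at least $1-\delta$,*

$$R(\boldsymbol f_n)-R(\boldsymbol f^*)\le\sum_jp_j\Bigg\{4\sqrt2K\mathcal C_j\sum_y\mathfrak R_{n_j}(\mathcal G_y)+M_j\sqrt{\frac{\log(2/\delta)}{2n_j}}\Bigg\}.\tag{3}$$

**Theorem 1.** *Both claims are false for the MAE loss.*

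1. *For every $K$ and every distribution satisfying (1), $R(\frac12\mathbf 1)=K/2$ and $\bar R(\frac12\mathbf 1)\le K/4$.*
2. *Let $K=3$ and $s=1$, and let $Y$ be a uniform two-element set independent of $\boldsymbol x$. Then every classifier satisfies*
$$\bar R(\boldsymbol f)=1-\tfrac16R(\boldsymbol f).$$
3. *In that example, take $\mathcal F=\{\mathbf 0,\mathbf 1\}$. Then $R(\boldsymbol f_n)-R(\boldsymbol f^*)=1$ for every sample, while the right side of (3) tends to zero as $n\to\infty$.*

Appendix A contains the computation. Part 2 shows that rescaling the loss by a positive constant cannot help. Nor does the example lack information, since $\bar Y$ determines $Y$.

The error enters through Lemma 2 of [1]. Its proof replaces $\sum_Yp(\boldsymbol x,Y)$ by $(2^K-2)\,p(\boldsymbol x,Y)$, treating the summation variable as a fixed label set.

### 3.4 A Risk-Consistent Estimator

An irrelevant label belongs to $\bar Y$ with probability $s/(K-|Y|)$. Inverting this probability requires a value for $|Y|$.

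Let $m\in[1,K-J]$ be the learner's guess of $|Y|$. It may be a constant, a fixed function of $\boldsymbol x$, or a count supplied with each example. Formally, $m$ is a fixed function of $(\boldsymbol x,Y)$ whose value the learner sees. A constant guess is always available, so this does not restrict the model.

With $d_y=\bar\ell_y-\ell_y$, define

$$\tilde{\mathcal L}(\boldsymbol u,\bar Y,m)=\sum_{y=1}^K\ell_y(u_y)+\frac{K-m}{|\bar Y|}\sum_{y\in\bar Y}d_y(u_y).\tag{4}$$

Let $\tilde R(\boldsymbol f)=\mathbb E\,\tilde{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar Y,m)$, and let $\tilde{\boldsymbol f}_n$ minimize its empirical version over $\mathcal F$, with weights $w_j$.

**Lemma 2.** *For every $j$ with $p_j>0$,*

$$\mathbb E\big[\tilde{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar Y,m)\mid s=j\big]=\tilde R(\boldsymbol f)=R(\boldsymbol f)+\mathbb E\Bigg[\frac{|Y|-m}{K-|Y|}\sum_{y\notin Y}d_y(f_y(\boldsymbol x))\Bigg].\tag{5}$$

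*In particular, $\tilde R=R$ when $m=|Y|$.*

This lemma, proved in Appendix B, replaces Claim A.

### 3.5 Estimation Error Bound

Both (2) and (4) are sums of one-dimensional losses. One form of the standard Rademacher argument therefore covers both, and we prove it in Appendix C.

**Lemma 3.** *Let $z_1,\dots,z_n$ be independent, with $z_i$ containing an instance $\boldsymbol x_i$. Let*

$$h_i(\boldsymbol f)=\sum_y\varphi_{iy}(f_y(\boldsymbol x_i),z_i),\qquad H=\sum_ih_i,\qquad Q(\boldsymbol f)=\mathbb EH(\boldsymbol f),$$

*where each $\varphi_{iy}$ is bounded and $\lambda_i$-Lipschitz in its first argument. Suppose that $|h_i(\boldsymbol f)-h_i(\boldsymbol f')|\le B_i$ for all $z_i$ and all $\boldsymbol f,\boldsymbol f'\in\mathcal F$. Let $\hat{\boldsymbol f}$ minimize $H$ over $\mathcal F$. For fixed $\boldsymbol f^\circ\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

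$$Q(\hat{\boldsymbol f})-Q(\boldsymbol f^\circ)\le2\sum_y\mathbb E\sup_{g\in\mathcal G_y}\sum_i\sigma_i\lambda_ig(\boldsymbol x_i)+\sqrt{2\log(1/\delta)\sum_iB_i^2}.$$

Our main theorem replaces Claim B.

**Theorem 4.** *Fix $\delta\in(0,1)$. Conditionally on the sizes, each of the following holds with probability at least $1-\delta$.*

1. *For the estimator (4),*
$$R(\tilde{\boldsymbol f}_n)-R(\boldsymbol f^*)\le\rho\,\mathbb E\big||Y|-m\big|+\sum_jw_j\Bigg\{\frac{2(K-1)\rho}{j}\sum_y\mathfrak R_{n_j}(\mathcal G_y)+2K\rho\sqrt{\frac{2\log(1/\delta)}{n_j}}\Bigg\}.\tag{6}$$
2. *For the estimator (2), provided $n_j\ge1$ whenever $p_j>0$,*
$$\bar R(\boldsymbol f_n)-\min_{\mathcal F}\bar R\le\sum_jp_j\Bigg\{2\mathcal C_j\sum_y\mathfrak R_{n_j}(\mathcal G_y)+M_j\sqrt{\frac{2\log(1/\delta)}{n_j}}\Bigg\}.\tag{7}$$

Appendix D deduces this from the two lemmas. The argument applies concentration once, on one side, to the whole sample. It needs no inversion of distributions over label sets, no union bound over sizes and no vector contraction inequality.

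Suppose that $\mathfrak R_n(\mathcal G_y)=\mathcal O(1/\sqrt n)$ and $w_j=n_j/n$. Cauchy–Schwarz gives $\sum_jw_j/\sqrt{n_j}\le\sqrt{J/n}$. Hence (6) has the rate $\mathcal O(1/\sqrt n)$ whenever $m=|Y|$.

Inequality (7) is what survives for the published estimator: it controls $\bar R$ rather than $R$. Its complexity term is smaller than that of (3) by a factor $2\sqrt2K$. Its confidence term is about twice as large for small $\delta$, which Proposition 6 shows to be necessary.

## 4 Sharpness of the Bound

Could a better estimator avoid the first term of (6)? If $J=K-1$, then (1) forces $|Y|=1$, and the guess $m=1$ removes the term. In every other case the answer is no.

**Theorem 5.** *Fix any size distribution with $J\le K-2$, any integers $1\le k_0<k_1\le K-J$, and any $\rho>0$. Put $m=(k_0+k_1)/2$, $\mathcal F=\{\mathbf 0,\mathbf 1\}$ and*

$$\ell_y(t)=\rho\Big(1-\frac mK\Big)(1-t),\qquad\bar\ell_y(t)=\rho\,\frac mK\,t.$$

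*There are two distributions, with $|Y|=k_0$ and $|Y|=k_1$ respectively, that have the following property. For every $n$ and every possibly randomized rule choosing $\hat{\boldsymbol f}\in\mathcal F$ from $(\boldsymbol x_i,\bar Y_i)_{i\le n}$, under one of them*

$$R(\hat{\boldsymbol f})-R(\boldsymbol f^*)=\rho\,\mathbb E\big||Y|-m\big|=\frac{\rho(k_1-k_0)}2$$

*with probability at least $1/2$. A rule allowed to output any classifier still incurs at least half this excess, with probability at least $1/2$.*

The construction is in Appendix E. The loss is a weighted MAE, and it is the ordinary MAE when $k_0+k_1=K$ and $\rho=2$.

The confidence term of (3) needs a separate correction, proved in Appendix F.

**Proposition 6.** *Claim B remains false if its left side is replaced by $\bar R(\boldsymbol f_n)-\min_{\mathcal F}\bar R$. The constant $2$ under the square root in (7) cannot be decreased.*

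## 5 Conclusion

The risk identity and the estimation error bound of [1] do not hold. Outside the single-label case $J=K-1$, no learner can achieve vanishing excess risk in the stated generality. Inverse-probability weighting recovers the intended rate when the number of relevant labels is known, and otherwise incurs an additive error with an optimal coefficient. These conclusions concern the theoretical guarantees of [1]. They do not address its experiments or the practical value of its confidence truncated loss.

## Appendix A: The Proof of Theorem 1

*Part 1.* At $\frac12\mathbf 1$, every binary loss equals $1/2$. Thus $\mathcal L=K/2$ and $\bar{\mathcal L}=c_sK/2$, where

$$c_s=\frac{2^{K-s}-1}{2^K-2}\le\frac12.$$

*Part 2.* Here $(a_1,b_1,c_1)=(\frac26,\frac16,\frac36)$ and $\bar Y=\mathcal Y\setminus Y$. Given $\boldsymbol x$, each label is relevant with probability $2/3$. A prediction $t$ for that label therefore contributes

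$$\frac23(1-t)+\frac13t=\frac{2-t}3\ \text{ to }R,\qquad\frac23\cdot\frac{2(1-t)+t}6+\frac13\cdot\frac{3t}6=\frac{4+t}{18}\ \text{ to }\bar R.$$

With $S=\sum_y\mathbb Ef_y(\boldsymbol x)$, we obtain $R=2-S/3$ and $\bar R=2/3+S/18=1-R/6$.

*Part 3.* Every example has $\bar{\mathcal L}(\mathbf 0,\bar Y)=4/6$ and $\bar{\mathcal L}(\mathbf 1,\bar Y)=5/6$, so $\boldsymbol f_n=\mathbf 0$. However, $R(\mathbf 0)=2$ and $R(\mathbf 1)=1$.

In (3) we have $\mathcal C_1=1$, $M_1=5/6$ and

$$\mathfrak R_n(\mathcal G_y)=\frac12\,\mathbb E\Big|\frac1n\sum_i\sigma_i\Big|\le\frac1{2\sqrt n}.$$

The right side of (3) is thus at most

$$\frac{18\sqrt2}{\sqrt n}+\frac56\sqrt{\frac{\log(2/\delta)}{2n}}.$$

This tends to zero. For $n=1000$ and $\delta=1/2$ it is already below $0.83$. ∎

*Remark.* The definition of $\mathfrak R_n$ printed in Section 3.4 of [1] omits the signs $\sigma_i$, although the appendix of [1] uses them. Claim B also fails under the printed definition. Take $K=41$, $s=20$, $|Y|=21$, the MAE loss and $\mathcal F=\{\mathbf 0,\mathbf 1\}$. Then

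$$\bar{\mathcal L}(\mathbf 1,\bar Y)-\bar{\mathcal L}(\mathbf 0,\bar Y)=\frac{20(2^{21}-1)-21}{2^{41}-2}>0,$$

so $\boldsymbol f_n=\mathbf 0$ and the excess risk is $21-20=1$. Under either definition, $\mathfrak R_n(\mathcal G_y)\le1$. Since $\mathcal C_{20}\le2^{-19}$ and $M_{20}\le41\cdot2^{-20}$, the right side of (3) is below $0.02$ for $\delta=1/2$ and every $n$.

## Appendix B: The Proof of Lemma 2

Given $(\boldsymbol x,Y,s)$, each $y\notin Y$ lies in $\bar Y$ with probability $s/(K-|Y|)$, and no $y\in Y$ does. Suppressing the arguments $f_y(\boldsymbol x)$, we have

$$\mathbb E[\tilde{\mathcal L}\mid\boldsymbol x,Y,s]=\sum_y\ell_y+\frac{K-m}{K-|Y|}\sum_{y\notin Y}d_y,\qquad\mathcal L=\sum_y\ell_y+\sum_{y\notin Y}d_y.$$

Subtract, and average over $(\boldsymbol x,Y)$, which is independent of $s$. ∎

## Appendix C: The Proof of Lemma 3

We use McDiarmid's inequality [11]. If a function $\Psi$ of independent variables changes by at most $D_i$ when the $i$-th variable changes, then with probability at least $1-\delta$,

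$$\Psi\le\mathbb E\Psi+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_iD_i^2}.$$

Since $H(\hat{\boldsymbol f})\le H(\boldsymbol f^\circ)$,

$$Q(\hat{\boldsymbol f})-Q(\boldsymbol f^\circ)\le\Psi:=\sup_{\boldsymbol f}\big\{Q(\boldsymbol f)-Q(\boldsymbol f^\circ)-H(\boldsymbol f)+H(\boldsymbol f^\circ)\big\}.$$

Changing $z_i$ changes $\Psi$ by at most $2B_i$, which gives the square-root term.

To bound $\mathbb E\Psi$, let $h_i'$ be $h_i$ evaluated on an independent copy of the sample. The term $H(\boldsymbol f^\circ)-Q(\boldsymbol f^\circ)$ has mean zero, and the processes $h_i'-h_i$ are independent and symmetric. By Jensen's inequality and subadditivity of the supremum,

$$\begin{aligned}\mathbb E\Psi&\le\mathbb E\sup_{\boldsymbol f}\sum_i\sigma_i(h_i'-h_i)(\boldsymbol f)\le2\,\mathbb E\sup_{\boldsymbol f}\sum_i\sigma_ih_i(\boldsymbol f)\\&\le2\sum_y\mathbb E\sup_{g\in\mathcal G_y}\sum_i\sigma_i\varphi_{iy}(g(\boldsymbol x_i),z_i).\end{aligned}\tag{8}$$

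It remains to replace $\varphi_{iy}(g(\boldsymbol x_i),z_i)$ by $\lambda_ig(\boldsymbol x_i)$. This is the Ledoux–Talagrand contraction principle, and we recall the argument of Meir and Zhang [12]. For bounded functions $A,\psi$ on $\mathcal G_y$ and one random sign $\sigma$,

$$2\,\mathbb E_\sigma\sup_g\{A(g)+\sigma\psi(g)\}=\sup_{g,g'}\big\{A(g)+A(g')+|\psi(g)-\psi(g')|\big\}.$$

By the Lipschitz assumption, the right side does not decrease when $\psi(g)=\varphi_{iy}(g(\boldsymbol x_i),z_i)$ is replaced by $\lambda_ig(\boldsymbol x_i)$. Make this replacement for $i=1,\dots,n$ in turn, conditioning on the sample and the other signs. ∎

## Appendix D: The Proof of Theorem 4

Condition on the sizes. The examples remain independent, and each $(\boldsymbol x_i,Y_i)$ keeps its original law.

Consider a loss whose $K$ summands are each $\Lambda_j$-Lipschitz on examples of size $j$, and whose value on such an example varies by at most $V_j$ over $\mathcal F$. For an example $i$ of size $j$, let $h_i$ be $w_j/n_j$ times its loss. Lemma 3 applies with $\lambda_i=w_j\Lambda_j/n_j$ and $B_i=w_jV_j/n_j$. Splitting each supremum and the square root according to $j$ gives

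$$Q(\hat{\boldsymbol f})-Q(\boldsymbol f^\circ)\le\sum_jw_j\Bigg\{2\Lambda_j\sum_y\mathfrak R_{n_j}(\mathcal G_y)+V_j\sqrt{\frac{2\log(1/\delta)}{n_j}}\Bigg\}.\tag{9}$$

*Part 1.* Put $r=(K-m)/j$, so that $1\le r\le(K-1)/j$. Each label contributes $\ell_y$ or $r\bar\ell_y-(r-1)\ell_y$ to (4), so we may take $\Lambda_j=(K-1)\rho/j$.

Each $d_y$ varies by at most $\rho$ on $I$. Hence (4) varies by at most $K\rho^++(K-m)\rho$, and we may take $V_j=2K\rho$.

By Lemma 2, $Q=\tilde R$. The sum in (5) has $K-|Y|$ terms, so $\tilde R-R$ varies by at most $\rho\,\mathbb E\big||Y|-m\big|$ over $\mathcal F$. Now (9) with $\boldsymbol f^\circ=\boldsymbol f^*$ gives (6).

*Part 2.* Each label's contribution to (2) is $\mathcal C_j$-Lipschitz, and the loss lies in $[0,M_j]$. With $w_j=p_j$ we have $Q=\bar R$. Apply (9) with $\Lambda_j=\mathcal C_j$, $V_j=M_j$ and $\boldsymbol f^\circ$ a minimizer of $\bar R$. ∎

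*Remark.* As in Section 3.1 of [1], our binary losses depend only on $f_y(\boldsymbol x)$. One may instead let them be Euclidean-Lipschitz functions of the whole vector $\boldsymbol f(\boldsymbol x)$. Maurer [13, Corollary 4] shows that, for $L$-Lipschitz functions $\psi_i$ and independent signs $\sigma_{iy}$,

$$\mathbb E\sup_{\boldsymbol f}\sum_i\sigma_i\psi_i(\boldsymbol f(\boldsymbol x_i))\le\sqrt2L\,\mathbb E\sup_{\boldsymbol f}\sum_{i,y}\sigma_{iy}f_y(\boldsymbol x_i).$$

The losses (4) and (2) are then $2K\rho$- and $K\mathcal C_j$-Lipschitz. Apply this inequality for each size after the first line of (8), and then split over $y$. The coefficients of $\sum_y\mathfrak R_{n_j}(\mathcal G_y)$ become $4\sqrt2K\rho$ in (6) and $2\sqrt2K\mathcal C_j$ in (7). The other two terms of (6) gain a factor $\sqrt K$, the diameter of $[0,1]^K$.

## Appendix E: The Proof of Theorem 5

Fix a law for $\boldsymbol x$. For $k\in\{k_0,k_1\}$, let $Y$ be a uniform $k$-subset of $\mathcal Y$, independent of $\boldsymbol x$. In both cases, symmetry makes $\bar Y$ a uniform $s$-subset of $\mathcal Y$ given $(\boldsymbol x,s)$. The learner's output therefore has the same law under both distributions.

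Write $t(\boldsymbol f)=K^{-1}\sum_y\mathbb Ef_y(\boldsymbol x)\in[0,1]$. Each label is relevant with probability $k/K$, so

$$R(\boldsymbol f)=R(\mathbf 0)+\rho(m-k)\,t(\boldsymbol f).$$

With $\Delta=\rho(k_1-k_0)/2$, the excess risk is $\Delta\,t(\boldsymbol f)$ for $k=k_0$ and $\Delta\,(1-t(\boldsymbol f))$ for $k=k_1$.

One of the events $t(\hat{\boldsymbol f})\ge1/2$ and $t(\hat{\boldsymbol f})\le1/2$ has probability at least $1/2$. On that event, the corresponding excess is at least $\Delta/2$. It equals $\Delta$ if $\hat{\boldsymbol f}\in\{\mathbf 0,\mathbf 1\}$. ∎

## Appendix F: The Proof of Proposition 6

Take $K=3$, $s=2$, the MAE loss and $\mathcal F=\{(1,0,0),(0,1,0)\}$. Fix $\tau>0$. For $n>\tau^2$, let $Y=\{1\}$ with probability $\frac12+\frac{\tau}{2\sqrt n}$, and $Y=\{2\}$ otherwise.

Here $\bar{\mathcal L}=\mathcal L/6$ and $M_2=1/3$. The second classifier has excess $\bar R$-risk $\tau/(3\sqrt n)$. It is selected whenever $\{2\}$ is the strict majority in the sample. By the central limit theorem for bounded triangular arrays, the probability of this event tends to $\Phi(-\tau)$, where $\Phi$ is the standard normal distribution function.

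Since $\mathfrak R_n(\mathcal G_y)\le1/(2\sqrt n)$, either bound in question would be at most

$$\frac{A+c\sqrt{\log(2/\delta)}}{3\sqrt n}$$

for constants $A$ and $c<\sqrt2$ independent of $\tau$, $n$ and $\delta$.

Choose $\delta=\Phi(-\tau)/2$. Then $\log(2/\delta)\sim\tau^2/2$ as $\tau\to\infty$, so we can fix $\tau$ with $A+c\sqrt{\log(2/\delta)}<\tau$. For all large $n$, the bound then fails with probability greater than $\delta$. ∎
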